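# MAXIMUM DENSITY AND THE SPECTRAL NORM OF SPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

Dyer, Goldberg and Jerrum showed that a graph with maximum degree $\Delta$ and maximum density $\kappa$ has largest eigenvalue at most $2\sqrt{\kappa(\Delta-\kappa)}$. We study how far this can be improved. For fixed $\Delta$, the best possible bound has a singularity at each integer $k$ with $2\le k<\Delta/2$. Lowering the density from $k$ by $\varepsilon$ lowers the best bound by $\Theta(\varepsilon^{\alpha})$, while raising the density by $\varepsilon$ raises it by $\Theta(\varepsilon^{1/\alpha})$, where $\alpha=\ln k/\ln(\Delta-k)$. For fixed $\kappa\ge1$ with fractional part $\theta$, and large $\Delta$, the best bound is $2\sqrt{\lfloor\kappa\rfloor\Delta}+\sqrt{\lfloor\theta/(1-\theta)\rfloor}+O(\Delta^{-1/2})$. In both cases we give explicit examples and matching upper bounds. For fixed tree-width $t\ge2$ and large $\Delta$, we improve the known bound by a constant factor. When $t$ is large, our examples come within six percent of the new constant.

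## 1. Introduction

The *maximum density* $\kappa(G)$ of a graph $G$ is the largest ratio of edges to vertices in any of its subgraphs. The largest eigenvalue $\lambda(G)$ of the adjacency matrix $A(G)$ is also the smallest value that any matrix norm takes at $A(G)$. Bounds on $\lambda(G)$ therefore determine the range of the matrix norm conditions for rapid mixing of spin systems on $G$.

Hayes [9] bounded $\lambda(G)$ using orientations of small indegree. Dyer, Goldberg and Jerrum [5] extended this to arbitrary real densities. To state their result, for $0<\kappa\le\Delta/2$ let

$$\Lambda_\Delta(\kappa)=\sup\{\lambda(G): G\text{ has maximum degree at most }\Delta\text{ and }\kappa(G)\le\kappa\},$$

where $G$ ranges over finite simple graphs. Then [5], Corollary 46, gives

$$\Lambda_\Delta(\kappa)\le\psi_\Delta(\kappa):=2\sqrt{\kappa(\Delta-\kappa)}.\tag{1}$$

Layered examples showing that (1) can be sharp at integer densities are known; see Dvořák and Mohar [4], and Bartholdi and Woess [1]. Dvořák and Mohar also improved the resulting bounds for planar graphs and graphs of bounded genus, using the embedding.

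In this paper we ask what the density alone implies. A short argument (Lemma 8) shows that (1) is an equality only when $\kappa$ is an integer or $\kappa=\Delta/2$. Our main result is that near an integer the function $\Lambda_\Delta$ looks quite unlike the smooth curve $\psi_\Delta$. It arrives vertically and leaves horizontally, with reciprocal exponents.

**Theorem 1.** *Fix integers $k$ and $\Delta$ with $2\le k<\Delta/2$, and let $\alpha=\ln k/\ln(\Delta-k)$. Then, for $0<\varepsilon\le\frac12$,*

$$\Lambda_\Delta(k-\varepsilon)=\psi_\Delta(k)-\Theta(\varepsilon^{\alpha}),\qquad \Lambda_\Delta(k+\varepsilon)=\psi_\Delta(k)+\Theta(\varepsilon^{1/\alpha}).$$

*The implied constants are positive and depend only on $k$ and $\Delta$.*

For example, $\Lambda_6(2-\varepsilon)=4\sqrt2-\Theta(\sqrt\varepsilon)$ and $\Lambda_6(2+\varepsilon)=4\sqrt2+\Theta(\varepsilon^2)$. For $\Delta=5$ and $k=2$ the exponent $\alpha$ is $\ln2/\ln3$. The bound (1) gives exponent 1 on both sides.

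When the degree is large, we can determine $\Lambda_\Delta(\kappa)$ between the integers as well. It approaches a staircase, with steps at the fractional parts $\frac12,\frac23,\frac34,\dots$.

**Theorem 2.** *Fix $\kappa\ge1$, and let $k=\lfloor\kappa\rfloor$, $\theta=\kappa-k$ and $s=\lfloor\theta/(1-\theta)\rfloor$. Then, as $\Delta\to\infty$,*

$$\Lambda_\Delta(\kappa)=2\sqrt{k\Delta}+\sqrt s+O(\Delta^{-1/2}).$$

The closest earlier work here is on graph decomposition. Fan, Li, Song and Yang [6] showed that a graph of maximum density at most $k+d/(k+d+1)$ splits into $k+1$ pseudoforests, one of which has maximum degree at most $d$. Grout and Moore [7] showed that the components of this last pseudoforest can be taken to have at most $d$ edges. With (1), either result already gives the leading term of Theorem 2, with error $O(1)$. They do not give the second term, since they require $d\ge(k+1)\theta/(1-\theta)$, which exceeds $s$ whenever $\theta>0$. Our proof does not use them.

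Finally, a graph of tree-width $t$ has maximum density less than $t$. For these graphs [5], Corollary 49(iii), gives a bound asymptotic to $2\sqrt{t\Delta}$. This is sharp for trees, but for no larger $t$.

**Theorem 3.** *Let $c_t=\sqrt{(t+1)^{t+1}/t^t}$. Every graph of tree-width at most $t$ and maximum degree at most $\Delta$ satisfies*

$$\lambda(G)\le c_t\sqrt\Delta+2(t+1)\Delta^{1/3}.$$

*If $t$ is sufficiently large, and $\Delta$ is sufficiently large in terms of $t$, some such graph has $\lambda(G)>1.56\sqrt{t\Delta}$.*

We have $c_t<2\sqrt t$ for all $t\ge2$, and $c_t/\sqrt t\to\sqrt e=1.648\ldots$. Unlike the first two theorems, Theorem 3 leaves a gap, which we have not been able to close.

Section 2 contains the tools and the basic example. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, respectively.

### 1.1. Applications

Many spin systems have a dependency matrix of the form $R=\gamma A(G)$. For heat bath dynamics, one can take $\gamma=\tanh\beta$ for the Ising model and $\gamma=1/(q-\Delta)$ for $q$-colorings [5, 9]. Consider the graphs with degree at most $\Delta$ and density at most $\kappa$.

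If $\gamma\Lambda_\Delta(\kappa)<1$, then Lemmas 1 and 2 of [5], with the spectral norm, give mixing in $O(n\log n)$ random updates or $O(\log n)$ scans throughout the class. If $\gamma\Lambda_\Delta(\kappa)>1$, the class contains a graph for which every matrix norm of $\gamma A(G)$ exceeds 1. Thus $1/\Lambda_\Delta(\kappa)$ is the exact limit of the method for this dependency matrix. By Theorem 2, for large $\Delta$ the range of $\gamma$ given by (1) can be enlarged by a factor asymptotic to $\sqrt{\kappa/\lfloor\kappa\rfloor}$, and no more. Our examples limit the criterion only. We do not claim that the dynamics mixes slowly on them.

There is also an isoperimetric interpretation. Mohar [10] showed that an infinite $\Delta$-regular graph with edge-isoperimetric constant $h$ has spectral radius at most $\sqrt{\Delta^2-h^2}$. This is (1) with $h=\Delta-2\kappa$, because the finite subgraphs have density at most $\kappa$, and the spectral radius is the supremum of their largest eigenvalues. Conversely, for $1\le\kappa<\Delta/2$, any graph in our class can be made $\Delta$-regular by attaching infinite trees, without exceeding density $\kappa$. So Theorems 1 and 2 also describe the best possible form of Mohar's inequality for a given degree, in the ranges they cover.

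## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For $G=(V,E)$ and $S\subseteq V$, let $e(S)$ be the number of edges inside $S$. Throughout, $x$ is a nonnegative unit eigenvector of $A=A(G)$ for $\lambda=\lambda(G)$, so

$$\lambda=\sum_{uv\in E}2x_ux_v .$$

For an edge $e=uv$ we write $x_e=\min\{x_u,x_v\}$. If an edge is oriented $u\to v$, we call $u$ a *parent* of $v$, and $v$ a *child* of $u$. The number of parents of $v$ is $d_v^-$.

### 2.1. Density and orientations

We use the density condition in the following form, familiar from proofs of Cheeger's inequality.

**Lemma 4.** *If $\kappa(G)\le\kappa$ and $y$ is a nonnegative vector, then $\sum_{uv\in E}\min\{y_u,y_v\}\le\kappa\sum_v y_v$.*

*Proof.* Apply $e(S)\le\kappa|S|$ to $S=\{v:y_v>\tau\}$ and integrate over $\tau>0$. □

The next lemma is the usual orientation bound, with its error term retained.

**Lemma 5.** *Let $0<\kappa<\Delta/2$, $r=(\Delta-\kappa)/\kappa$ and $\rho=\sqrt r$. For any orientation of a graph of maximum degree at most $\Delta$,*

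$$\rho\,(\lambda-\psi_\Delta(\kappa))\le(r-1)\sum_v(d_v^--\kappa)x_v^2-\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{u\to v}(x_u-\rho x_v)^2 .$$

*Proof.* Sum the identity $2\rho x_ux_v=x_u^2+rx_v^2-(x_u-\rho x_v)^2$ over the edges $u\to v$. Since $v$ has at most $\Delta-d_v^-$ children, we obtain $\rho\lambda\le\Delta+(r-1)\sum_v d_v^-x_v^2-\mathcal E$. Now subtract $\rho\psi_\Delta(\kappa)=2(\Delta-\kappa)=\Delta+(r-1)\kappa$. □

**Theorem 6** (Hakimi [8]). *If $k$ is an integer, then $G$ has an orientation with all indegrees at most $k$ if and only if $\kappa(G)\le k$.*

### 2.2. The basic example

Let $k,m,L$ be positive integers. The graph $B_L=B_L(k,m)$ has disjoint *layers*

$$V_\ell=[m]^\ell\times[k]^{L-\ell}\qquad(0\le\ell\le L),$$

of sizes $N_\ell=m^\ell k^{L-\ell}$. We write a vertex of $V_\ell$ as a word with a bar after its $\ell$th letter. A vertex of $V_{\ell-1}$ is a parent of a vertex of $V_\ell$ if the two words agree outside position $\ell$.

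Every vertex outside $V_0$ has $k$ parents, and every vertex outside $V_L$ has $m$ children. These graphs are finite pieces of the Diestel–Leader graphs [3], and their spectra are studied in [1]. We need only one test vector. Let $\xi_v=N_\ell^{-1/2}$ for $v\in V_\ell$, so that $\|\xi\|_2^2=L+1$.

**Lemma 7.** *The graph $B_L$ has maximum degree at most $k+m$ and maximum density at most $k$. The edges between any two consecutive layers contribute $2\sqrt{km}$ to $\xi^{\mathrm T}A\xi$, in equal shares. Hence $\lambda(B_L)\ge2\sqrt{km}\,L/(L+1)$.*

*Proof.* The density bound holds because all indegrees are at most $k$. There are $kN_\ell$ edges between $V_{\ell-1}$ and $V_\ell$, and each contributes $2(N_{\ell-1}N_\ell)^{-1/2}$. Also $N_\ell/N_{\ell-1}=m/k$. □

**Lemma 8.** *For $0<\kappa\le\Delta/2$, equality holds in (1) if and only if $\kappa$ is an integer or $\kappa=\Delta/2$.*

*Proof.* For $\kappa=\Delta/2$, take a regular graph. For integer $\kappa$, take $B_L(\kappa,\Delta-\kappa)$ with $L\to\infty$.

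Otherwise, let $G$ be in the class and put $\delta=\psi_\Delta(\kappa)-\lambda$. Constants in this proof depend only on $\kappa$ and $\Delta$. Orient each edge toward an end with the smaller value of $x$. Lemma 4 with $y_v=x_v^2$ shows that $P=\sum_v(\kappa-d_v^-)x_v^2$ is nonnegative. So Lemma 5 gives $P=O(\delta)$ and $\mathcal E=O(\delta)$.

Let $Z$ be the sum of $x_v^2$ over the edges $u\to v$ with $x_u^2<\rho x_v^2$. Then $Z\le\mathcal E/(\rho-\sqrt\rho)^2=O(\delta)$. Put $y_v=\rho x_v^2$ if $d_v^->\kappa$, and $y_v=x_v^2$ otherwise. On the edges counted by $Z$ we have $\min\{y_u,y_v\}\ge y_v-(\rho-1)x_v^2$. On all other edges $u\to v$ the minimum is $y_v$.

With $Q=\sum_v(d_v^--\kappa)_+x_v^2$, Lemma 4 now gives $(\rho-1)Q-P\le(\rho-1)Z$, so $Q=O(\delta)$. Since indegrees are integers,

$$\operatorname{dist}(\kappa,\mathbb Z)\le\sum_v|d_v^--\kappa|\,x_v^2=P+2Q=O(\delta).$$

Thus $\delta$ is bounded away from zero. □

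**Remark 1.** Theorem 44 of [5] proves (1) for all symmetric nonnegative real matrices. In that setting it is sharp at every ratio of density to row sum, as we see by rescaling $A(B_L)$ and varying $k/(k+m)$. The improvements in Theorems 1 and 2 are due to the integrality of the adjacency matrix.

## 3. Densities close to an integer

In this section we fix integers $k,\Delta$ with $2\le k<\Delta/2$, and put

$$m=\Delta-k,\qquad r=m/k,\qquad\rho=\sqrt r,\qquad\psi=2\sqrt{km}.$$

Thus $k=m^\alpha$. All constants depend only on $k$ and $\Delta$.

The exponents have a simple origin. A typical vertex of $B_L$ has $k^D$ ancestors and $m^D$ descendants at distance $D$. A deleted edge lowers the density among the descendants, and an added edge must be paid for by the ancestors. So the two numbers exchange roles as we cross the integer $k$.

### 3.1. Below an integer

We begin with the example.

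**Lemma 9.** *For every integer $D\ge0$, we have $\Lambda_\Delta(k-\frac12m^{-D})\ge\psi(1-k^{-D-1})$.*

*Proof.* For $1\le\ell\le L-D$, *mark* each vertex of $V_\ell$ whose first $D$ letters after the bar are all 1. Form $G$ from $B_L$ by deleting one edge from each marked vertex to a parent. This removes at most a fraction $k^{-D-1}$ of the edges between any two layers. By Lemma 7, $\lambda(G)\ge\psi(1-k^{-D-1})L/(L+1)$.

Given a vertex set $S$, let $S_0$ consist of its vertices that have fewer than $k$ parents in $S$, in the graph $G$. Then $e(S)\le k|S|-|S_0|$.

From any $v\in S$, move through successive parents in $B_L$, always writing the letter 1. Within $D$ steps we reach a marked vertex or $V_0$. If the current vertex is in $S\setminus S_0$, it is neither marked nor in $V_0$, and the next vertex is again in $S$. So the path meets $S_0$. It follows that

$$|S|\le(1+m+\dots+m^D)|S_0|\le2m^D|S_0|,$$

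and hence $\kappa(G)\le k-\frac12m^{-D}$. Now let $L\to\infty$. □

To show that no graph does better, we prove that a nearly extremal eigenvector grows at the same rate as $\xi$ through many generations of ancestors. We then use these ancestors to find a dense subgraph.

**Lemma 10.** *If $G$ has maximum degree at most $\Delta$ and $\kappa(G)\le k-\varepsilon$, where $0<\varepsilon\le\frac12$, then $\psi-\lambda=\Omega(\varepsilon^\alpha)$.*

*Proof.* Let $\delta=\psi-\lambda$, which is positive by (1). Orient $G$ with indegrees at most $k$. Lemma 5 gives

$$(r-1)\sum_v(k-d_v^-)x_v^2+\mathcal E\le\rho\delta.$$

Call $v$ *bad* if $d_v^-<k$ or if $v$ has a parent $u$ with $x_u<x_v$. Otherwise call it *good*. An edge $u\to v$ with $x_u<x_v$ contributes at least $(\rho-1)^2x_v^2$ to $\mathcal E$. Therefore

$$\mathcal E=O(\delta),\qquad\sum_{v\text{ bad}}x_v^2=O(\delta).\tag{2}$$

An *ascent* of length $j\ge0$ from $w$ is a walk $w=v_0,v_1,\dots,v_j$ such that, for each $i<j$, the vertex $v_i$ is good and $v_{i+1}$ is a parent of $v_i$. The value of $x$ never decreases along an ascent. A good vertex has at most $m$ children. So at most $m^j$ ascents of length $j$ end at a given good vertex. Since $\Delta<2m$, at most $2m^j$ end at a given bad vertex.

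Define $T_j(w)\ge0$ by

$$T_j(w)^2=\sum r^{-j-1}(x_{v_{j+1}}-\rho x_{v_j})^2,$$

where the sum is over ascents of length $j+1$ from $w$. An edge is the last edge of at most $m^j$ ascents of this length, so $\|T_j\|_2^2\le k^j\mathcal E$. For an integer $D\ge0$, let $T=\sum_{j<D}T_j$. By the triangle inequality and $k\ge2$, we have $\|T\|_2^2=O(k^D\delta)$. Telescoping shows that every ascent of length $j\le D$ from $w$ satisfies $|\rho^{-j}x_{v_j}-x_w|\le T(w)$. Hence, for such an ascent,

$$T(w)\le\tfrac12x_w\quad\Longrightarrow\quad x_w^2\le4r^{-j}x_{v_j}^2.\tag{3}$$

Let $W$ be the set of $w$ such that $T(w)\le\frac12x_w$ and no ascent from $w$ of length less than $D$ ends at a bad vertex. By (2) and (3),

$$\sum_{w\notin W}x_w^2\le4\|T\|_2^2+\sum_{j<D}\ \sum_{v\text{ bad}}2m^j\cdot4r^{-j}x_v^2\le C_1k^D\delta$$

for a constant $C_1>0$. If $C_1\delta>\frac12$ there is nothing to prove. Otherwise, choose the largest $D$ with $C_1k^D\delta\le\frac12$. Then $\delta=\Theta(k^{-D})$.

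Let $y_v$ be the largest value of $x_w^2$ over those $w\in W$ from which some ascent, of any length, ends at $v$. Put $y_v=0$ if there is no such $w$. This vector has three properties.

(i) $\sum_v y_v\ge\sum_{w\in W}x_w^2\ge\frac12$, by considering ascents of length zero.

(ii) If $v$ is good, each of its $k$ parents $u$ has $y_u\ge y_v$, since an ascent ending at $v$ extends to $u$.

(iii) If $v$ is bad, then $y_v\le4r^{-D}x_v^2$. Indeed, an ascent from $W$ to $v$ has length at least $D$. We apply (3) with $j=D$ and use $x_{v_D}\le x_v$.

By (ii) and Lemma 4, $k\sum_{v\text{ good}}y_v\le(k-\varepsilon)\sum_v y_v$. Using (i), (iii) and (2), we conclude that

$$\tfrac12\varepsilon\le\varepsilon\sum_v y_v\le k\sum_{v\text{ bad}}y_v=O(r^{-D}\delta)=O(m^{-D}).$$

Thus $\varepsilon^\alpha=O(k^{-D})=O(\delta)$. □

### 3.2. Above an integer

We cannot simply add edges to $B_L$, because its interior vertices already have degree $\Delta$. Instead we use switches that preserve the degrees.

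**Lemma 11.** *For every integer $D\ge1$,*

$$\Lambda_\Delta(k+k^{-D})\ge\psi+\frac{2(1-1/\rho)^2}{k}\,m^{-D}.$$

*Proof.* For each $\ell$ with $D\le\ell<L$, and each $p\in[m]^{\ell-D}$ and $p'\in[k]^{L-\ell-1}$, consider the vertices

$$\begin{aligned}u&=p\,1^{D-1}\,1\mid1\,p', & u'&=p\,1^{D-1}\,2\mid1\,p' &&\text{in }V_\ell,\\ w&=p\,1^{D-1}\,1\,2\mid p', & w'&=p\,1^{D-1}\,2\,2\mid p' &&\text{in }V_{\ell+1},\end{aligned}$$

where $1^{D-1}$ is a run of $D-1$ ones. Replace the edges $uw,u'w'$ by $uu',ww'$, and call $u$ *special*.

A vertex plays the role of $w$ or $w'$ in at most one switch, so the deleted edges are distinct. The new edges lie within layers. The ends of $uu'$ differ in the last letter before the bar, and those of $ww'$ in the second last, so the new edges are also distinct. We obtain a simple graph $G$ with the same degrees as $B_L$.

There are $N_\ell/(km^D)$ switches for each $\ell$, and each increases $\xi^{\mathrm T}A\xi$ by

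$$2\bigl(N_\ell^{-1/2}-N_{\ell+1}^{-1/2}\bigr)^2=2(1-1/\rho)^2/N_\ell .$$

This gives the required eigenvalue bound as $L\to\infty$.

To bound the density, we divide a unit charge from each edge between its two ends, so that no vertex receives more than $k+k^{-D}$. Initially, charge each surviving edge of $B_L$ to its child, each edge $ww'$ to $w$, and each edge $uu'$ to $u$. Special vertices then have charge $k+1$, and all others have charge at most $k$.

A special vertex $u$ has $k^D$ paths of length $D$ through successive parents in $B_L$, with distinct endpoints. All of these survive in $G$. This is because the child on each of their edges has the letter 1 just before the bar, whereas the child on a deleted edge has the letter 2 there. Send $k^{-D}$ along each path, by moving that much of each edge's charge from child to parent. This reduces the charge of $u$ by 1 and leaves the charges of interior vertices unchanged.

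For each $j\le D$, a given vertex is $j$ steps above at most one special vertex. That vertex is found by moving the bar $j$ places to the right and writing ones. Hence the total charge moved on any edge is at most $\sum_{j<D}k^{-j-1}\le1$, so the shares remain nonnegative. Also, each vertex is the endpoint of at most one path. All charges are now at most $k+k^{-D}$, so $e(S)\le(k+k^{-D})|S|$ for every $S$. □

For the upper bound, we remove the excess edges by the matroid greedy algorithm, with weights taken from the eigenvector.

**Lemma 12.** *If $G$ has maximum degree at most $\Delta$ and $\kappa(G)\le k+\varepsilon$, where $0<\varepsilon\le\frac12$, then $\lambda\le\psi+O(\varepsilon^{1/\alpha})$.*

*Proof.* We may assume $\lambda>\psi$. Examine the edges in nonincreasing order of $x_e$, and accept an edge whenever the accepted edges would still have maximum density at most $k$. Let $H$ be the graph of accepted edges and $F$ the set of rejected edges. Put $f=\sum_{e\in F}x_e^2$.

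Orient $H$ with indegrees at most $k$, and orient each edge of $F$ toward an end with the smaller value of $x$. Lemma 5 gives

$$0<\rho(\lambda-\psi)\le(r-1)f-\mathcal E.\tag{4}$$

So $\mathcal E=O(f)$, and it suffices to show that $f=O(\varepsilon^{1/\alpha})$. From now on, parents are taken in $H$.

If $e\in F$, then some set $S$ containing both ends of $e$ spans exactly $k|S|$ edges accepted before $e$. Since indegrees in $H$ are at most $k$, every $v\in S$ has exactly $k$ parents. These all lie in $S$ and are joined to $v$ by edges accepted before $e$. In particular, $x_v\ge x_e$.

Say that $v$ is *above* $e$ if it can be reached from an end of $e$ by zero or more steps to a parent. We have shown that every vertex $v$ above $e$ has $k$ parents and satisfies $x_v\ge x_e$.

Let $y_v$ be the largest value of $x_e^2$ over the edges $e\in F$ that $v$ is above, or zero if there are none. If $y_v>0$, then $v$ has $k$ parents $u$, each with $y_u\ge y_v$. Also, $y$ is at least $x_e^2$ at both ends of any $e\in F$. Lemma 4 therefore gives $k\sum_v y_v+f\le(k+\varepsilon)\sum_v y_v$, that is,

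$$f\le\varepsilon\sum_v y_v.\tag{5}$$

Fix an integer $D\ge0$. For each $v$ with $y_v>0$, choose an edge $e$ attaining $y_v$ and a walk showing that $v$ is above $e$. Call $v$ *near* if this walk has length less than $D$, and *far* otherwise. Each $e$ is chosen by at most $2\sum_{j<D}k^j\le2k^D$ near vertices, so

$$\sum_{v\text{ near}}y_v\le2k^Df.$$

For a far vertex $v$, let $v=v_0,v_1,\dots,v_D$ be the last $D+1$ vertices of its walk, in reverse order. Since $v_D$ is above $e$, telescoping gives

$$\sqrt{y_v}\le x_{v_D}\le\rho^{-D}x_v+\sum_{i=1}^D|x_{v_{i-1}}-\rho x_{v_i}|.$$

A given edge occurs as $v_{i-1}\to v_i$ for at most $k^{i-1}$ vertices $v$. By the triangle inequality and (4),

$$\Bigl(\sum_{v\text{ far}}y_v\Bigr)^{1/2}\le\rho^{-D}+\sum_{i=1}^D\sqrt{k^{i-1}\mathcal E}\le\rho^{-D}+O\bigl(\sqrt{k^Df}\bigr).$$

Substituting both estimates in (5), we obtain

$$f\le2\varepsilon r^{-D}+C_2\varepsilon k^Df$$

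for a constant $C_2>0$. If $C_2\varepsilon>\frac12$, the lemma follows from $\lambda\le\Delta$. Otherwise, choose the largest $D$ with $C_2\varepsilon k^D\le\frac12$. Then $\varepsilon=\Theta(k^{-D})$, and $f\le4\varepsilon r^{-D}=O(m^{-D})=O(\varepsilon^{1/\alpha})$. □

We can now assemble the main result.

*Proof of Theorem 1.* Lemmas 10 and 12 give the upper bounds on $\Lambda_\Delta$.

For the lower bound at $k-\varepsilon$, use Lemma 9 with the largest $D$ such that $\frac12m^{-D}\ge\varepsilon$. Then $k^{-D-1}<(2\varepsilon)^\alpha$.

For the lower bound at $k+\varepsilon$, use Lemma 11 with the smallest $D$ such that $k^{-D}\le\varepsilon$. Then $m^{-D}>\varepsilon^{1/\alpha}/m$. In both cases we use the fact that $\Lambda_\Delta$ is nondecreasing. □

## 4. Graphs of large degree

In this section $\kappa=k+\theta$ and $s$ are fixed as in Theorem 2, and constants depend only on $\kappa$. By the definition of $s$,

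$$\frac{s}{s+1}\le\theta<\theta':=\frac{s+1}{s+2}.$$

**Lemma 13.** *If $\Delta>k+s$ and $\Delta\ge2\kappa$, then $\Lambda_\Delta(\kappa)\ge2\sqrt{k(\Delta-k-s)}+\sqrt s$.*

*Proof.* Take the Cartesian product of $B_L(k,\Delta-k-s)$ with the star $K_{1,s}$. Its degrees are at most $\Delta$. A set $S$ spans at most $k|S|$ edges within copies of $B_L$, and at most $\frac{s}{s+1}|S|$ edges within copies of the star. The largest eigenvalue is $\lambda(B_L)+\sqrt s$, so the result follows from Lemma 7. □

**Lemma 14.** *If $G$ has maximum degree at most $\Delta$ and $\kappa(G)\le\kappa$, then $\lambda\le2\sqrt{k\Delta}+\sqrt s+O(\Delta^{-1/2})$.*

*Proof.* We may assume that $G$ is connected, so $x>0$. Put

$$\sigma=\sqrt{\Delta/k},\qquad\eta=1-\theta/\theta',\qquad K=\eta\sigma/2,$$

and take $\Delta$ large enough that $K>1$. Call an edge $uv$ *steep* if $x_u\ge Kx_v$, and orient it $u\to v$. The other edges are *flat*, and are left unoriented. Thus $d_v^-$ counts steep edges only. Let

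$$P_+=\sum_v(d_v^--k)_+x_v^2,\qquad P_-=\sum_v(k-d_v^-)_+x_v^2.$$

Suppose $0\le y_v\le x_v^2$ for all $v$, and put $y_v'=\max\{y_v,x_v^2/K^2\}$. On a steep edge $u\to v$ we have $y_u'\ge x_v^2\ge y_v$. So Lemma 4, applied to $y'$, gives

$$\sum_v d_v^-y_v+\sum_{uv\text{ flat}}\min\{y_u,y_v\}\le\kappa\sum_v y_v+\kappa K^{-2}.\tag{6}$$

We first treat the steep edges. In (6), take $y_v=x_v^2$ if $d_v^->k$, and $y_v=0$ otherwise. Since $d-\kappa\ge(1-\theta)(d-k)$ for integers $d>k$, we get $P_+=O(K^{-2})$. Using $2x_ux_v\le x_u^2/\sigma+\sigma x_v^2$, it follows that

$$\sum_{uv\text{ steep}}2x_ux_v\le\frac\Delta\sigma+\sigma(k+P_+-P_-)=2\sqrt{k\Delta}-\sigma P_-+O(\Delta^{-1/2}).\tag{7}$$

Now consider the flat edges. Call a connected graph *light* if it is a tree with at most $s$ edges, and *heavy* otherwise. A heavy graph has at least $\theta'$ edges per vertex, and any connected graph containing a heavy graph is heavy. For $\tau>0$, let $\Gamma_\tau$ be the graph of flat edges on $\{v:x_v^2\ge\tau\}$, and let $S_\tau$ be the set of vertices in its heavy components. The sets $S_\tau$ shrink as $\tau$ grows.

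Let $y_v\le x_v^2$ be the length of the interval $\{\tau>0:v\in S_\tau\}$, and put $I=\sum_{uv\text{ flat}}\min\{y_u,y_v\}$. Then $I$ is the integral over $\tau$ of the number of flat edges inside $S_\tau$. Hence $I\ge\theta'\sum_v y_v$, and (6) gives

$$\eta I\le I-\theta\sum_v y_v\le\sum_v(k-d_v^-)y_v+\kappa K^{-2}\le P_-+\kappa K^{-2}.$$

Let $F$ be the set of flat edges $e$ that lie in a heavy component of $\Gamma_\tau$ for $\tau=x_e^2$. Then $\sum_{e\in F}x_e^2\le I$. A flat edge $e=uv$ has $x_ux_v\le Kx_e^2$, so

$$\sum_{uv\in F}2x_ux_v\le2KI\le\sigma P_-+O(\Delta^{-1/2}).\tag{8}$$

Finally, consider a component formed by flat edges outside $F$, and let $e$ be its edge with the smallest $x_e$. The whole component lies in the component of $\Gamma_{x_e^2}$ containing $e$, which is light. So the flat edges outside $F$ form a forest whose trees have at most $s$ edges each. Such a tree has largest eigenvalue at most $\sqrt s$, since its spectrum is symmetric and the squares of its eigenvalues sum to at most $2s$. These edges therefore contribute at most $\sqrt s$ to $\lambda$. Adding (7) and (8) completes the proof. □

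*Proof of Theorem 2.* Combine Lemmas 13 and 14, noting that $2\sqrt{k(\Delta-k-s)}=2\sqrt{k\Delta}-O(\Delta^{-1/2})$. □

**Example 1.** For graphs in which every subgraph has average degree at most 3, we have $\kappa=\frac32$. Then (1) gives about $\sqrt{6\Delta}$, while the best possible bound is $2\sqrt\Delta+1+O(\Delta^{-1/2})$. If 3 is replaced by any fixed number in $[2,3)$, the term $+1$ disappears.

## 5. Graphs of bounded tree-width

We use a standard characterization; see [2]. A graph $G$ has tree-width at most $t$ if and only if there are a supergraph $G^+$ on the same vertices and a vertex order with the following property: the earlier $G^+$-neighbors of each vertex form a clique of size at most $t$ in $G^+$. We orient $G$ from earlier vertices to later ones.

**Lemma 15.** *If $G$ is triangle-free, with tree-width at most $t$ and maximum degree at most $\Delta$, then $\lambda\le c_t\sqrt\Delta$.*

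*Proof.* Let $\omega=t/(t+1)$ and $\mu=c_t\sqrt\Delta$, so that $\mu^2\omega^t(1-\omega)=\Delta$. Put $y_u=\Delta/(\mu\,\omega^{d_u^-})$.

Suppose $v$ has parents $u_1,\dots,u_a$, listed in the vertex order. Then $u_1,\dots,u_{i-1}$ are earlier $G^+$-neighbors of $u_i$. None of them is a parent of $u_i$, since $G$ has no triangles. Thus $d_{u_i}^-\le t+1-i$, and

$$\sum_{i=1}^a y_{u_i}\le\frac\Delta\mu\sum_{i=1}^a\omega^{i-1-t}=\mu(1-\omega^a)=\mu-\frac\Delta{y_v}.$$

Now sum $2x_ux_v\le y_ux_v^2+x_u^2/y_u$ over the edges $u\to v$. The coefficient of each $x_v^2$ is at most $\mu$. □

Triangles affect only the lower-order terms.

**Corollary 16.** *If $G$ has tree-width at most $t$ and maximum degree at most $\Delta$, then $\lambda\le c_t\sqrt\Delta+2(t+1)\Delta^{1/3}$.*

*Proof.* We may assume that $G$ is connected, so $x>0$. The edges $u\to v$ with $\Delta^{1/3}<x_u/x_v\le\Delta^{2/3}$ form a triangle-free graph. This is because, in an acyclically oriented triangle, one ratio is the product of the other two. By Lemma 15, these edges contribute at most $c_t\sqrt\Delta$ to $\lambda$.

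Every other edge $u\to v$ has $x_ux_v\le\Delta^{1/3}x_v^2$ or $x_ux_v\le\Delta^{-2/3}x_u^2$. Indegrees are at most $t$ and outdegrees at most $\Delta$, so these edges contribute at most $2(t+1)\Delta^{1/3}$. □

**Lemma 17.** *Fix integers $1\le a\le t$. Let $d_i=\min\{a,t+1-i\}$ for $i\in[a]$, and let $M_j=\frac1a\sum_i d_i^{\,j}$. As $\Delta\to\infty$, there are graphs of tree-width at most $t$ and maximum degree at most $\Delta$ with*

$$\lambda\ge\bigl(\sqrt{M_1}+\sqrt{M_2/M_1}-o(1)\bigr)\sqrt\Delta .$$

*Proof.* Let $g=\lfloor(\Delta-t)/(aM_1)\rfloor$. The vertices come in *groups* of size $a$, each indexed by $[a]$. The groups are arranged in generations $0,\dots,L$, and generation 0 is a single group.

Each group before generation $L$ has $ga$ child groups, $g$ for each cyclic rotation of its members. The $i$th member of a child group is joined to the first $d_i$ members of the rotated parent group. Each vertex has at most $t$ parents and at most $gaM_1$ children, so its degree is at most $\Delta$.

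Form $G^+$ by making every group a clique. Order the vertices by generation, and within groups by index. The $i$th member of a group has at most $(i-1)+d_i\le t$ earlier neighbors. These form a clique because $d_1\ge\dots\ge d_a$. So the tree-width is at most $t$.

Let $d=(d_1,\dots,d_a)$ and $z=\mathbf 1/\|\mathbf 1\|_2+d/\|d\|_2$. Give the $i$th member of each group in generation $\ell$ the value $(ga)^{-\ell/2}z_i$. Each generation has squared norm $\|z\|_2^2$. The edges between consecutive generations contribute $2\sqrt{g/a}\,(z\cdot d)(z\cdot\mathbf 1)$ to the quadratic form. Also,

$$\frac{2(z\cdot d)(z\cdot\mathbf 1)}{\|z\|_2^2}=d\cdot\mathbf 1+\|d\|_2\|\mathbf 1\|_2=a\bigl(M_1+\sqrt{M_2}\bigr).$$

So the Rayleigh quotient tends to $\sqrt{ga}\,(M_1+\sqrt{M_2})$ as $L\to\infty$. Finally, $ga\sim\Delta/M_1$. □

*Proof of Theorem 3.* The upper bound is Corollary 16. For the example, take $a=\lceil4t/5\rceil$ in Lemma 17. As $t\to\infty$, we have $M_1/t\to23/40$ and $M_2/t^2\to37/100$. The result follows because $\sqrt{23/40}+\sqrt{74/115}=1.5604\ldots$. □

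**Example 2.** For tree-width 2, take $a=2$ in Lemma 17. The best coefficient of $\sqrt\Delta$ then lies between $\sqrt{3/2}+\sqrt{5/3}=2.515\ldots$ and $c_2=2.598\ldots$. The bound in [5] has coefficient $2.828\ldots$.
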